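# Pretending Not to Know: On the Price of High-Order Opacity in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system is not high-order opaque, an intruder can sometimes be certain that the user has the knowledge she needs in order to act. She can restore deniability by occasionally *passing*, that is, by not acting although she knows. We ask how many passes per run are needed. Policies are deterministic and known to the intruder, and passes are unobserved and do not affect the plant. For arbitrary sensors, it is undecidable whether one pass suffices, and also whether some finite budget does. If the user sees every event that the intruder sees, the two questions separate. The existence of a finite budget is then decidable in doubly exponential time. Whether one pass suffices is Ackermann-complete when every cycle contains an event seen by the intruder, and undecidable without this assumption. The budget needed for $t$ observations can grow like $t^{1/k}$, $\log t$, $\log^* t$, or any finite level of the inverse Ackermann hierarchy.

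*Keywords:* Opacity, Discrete-Event Systems, Partial Observation, Energy Games.

## 1. Introduction

Opacity requires that an observer of a discrete-event system never become certain of a secret. In the *high-order opacity* of Cui, Yin, Li and Giua (2022), the secret is that the user of the system knows something. Their motivating users, an investor and a central station, act once they know enough. Hence an intruder who can tell that the user knows can also tell that she acts.

A user need not act on everything she knows, however. An investor may let a good trade go so that a rival can never be sure when she is trading. Never acting is perfectly safe, so the question is quantitative: *how many opportunities must the user give up?*

In this paper, we call the least worst-case number of passes per run the *price* $\pi$ of the system. High-order opacity is the case $\pi=0$. Observations are *nested* if the user sees every event that the intruder sees. A *hidden cycle* is a cycle of the plant on which the intruder sees nothing. We prove the following.

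| Systems | Is $\pi\le B$? (any fixed $B\ge1$) | Is $\pi$ finite? |
|---|---|---|
| arbitrary | undecidable | undecidable |
| nested | undecidable | in 2EXPTIME |
| nested, no hidden cycle | Ackermann-complete | in 2EXPTIME |

We also study the price $\pi_t$ of protecting the first $t$ observations. We construct systems in which it grows like any integer root of $t$, or like any finite level of the inverse Ackermann hierarchy. For nested observations, an unbounded $\pi_t$ cannot grow more slowly than all of these levels.

Verification of high-order opacity has been extended to other epistemic properties (Cui et al., 2024), to more agents (Zhang et al., 2024) and to past knowledge (Zhang, 2026). Zhang et al. (2024) also showed that the two constructions of Cui et al. (2022) can give wrong answers, and supplied an exponential-time algorithm. We use neither construction. Opacity is usually enforced by restricting the plant (Dubreil et al., 2010) or by changing what the intruder sees, possibly at a cost (Cassez et al., 2012; Ji et al., 2019). Passing does neither. The idea of leaving information unused in order to conceal it is classical in repeated games (Aumann and Maschler, 1995), but to our knowledge the price defined here has not been studied.

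Technically, the closest results concern energy games with partial observation. There, the problem with a given initial credit is Ackermann-complete (Pérez, 2017), while the existence of a sufficient credit is undecidable (Degorre et al., 2010). In our nested setting, existence is the easier problem. We use the standard self-covering argument for energy games (see Chatterjee et al., 2010). Our chain game is in the spirit of the capacity game of Bertrand et al. (2019).

Section 2 fixes notation, and Section 3 defines the price. Section 4 gives two decision procedures. Section 5 contains the lower bounds for nested observations and the growth rates, and Section 6 concludes.

## 2. Preliminaries

### 2.1 System Model and High-Order Opacity

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with generated language $\mathcal L(G)$. Every state is reachable and has an outgoing transition. The user and the intruder observe $\Sigma_o,\Sigma_a\subseteq\Sigma$ through the natural projections $P_o,P_a$. Thus observations are nested if $\Sigma_a\subseteq\Sigma_o$, and a hidden cycle is a cycle with no event of $\Sigma_a$.

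A *history* is a string $\beta\in P_o(\mathcal L(G))$. Its state estimate is $\hat X_o(\beta)=\{\delta(x_0,s):s\in\mathcal L(G),\ P_o(s)=\beta\}$. Given a task $T_{\rm spec}\subseteq X\times X$, the user *knows* at the histories in
$$K=\{\beta:(\hat X_o(\beta)\times\hat X_o(\beta))\cap T_{\rm spec}=\emptyset\}.$$
After an observation $\alpha\in P_a(\mathcal L(G))$, the intruder considers possible the histories in
$$R(\alpha)=P_o\big(P_a^{-1}(\alpha)\cap\mathcal L(G)\big).$$
We call $\alpha$ *revealing* if $R(\alpha)\subseteq K$. The system is *high-order opaque* if no observation is revealing.

### 2.2 Known Results

Let $g_1(x)=2x$ and $g_{k+1}(x)=g_k^{x}(x)$, where the exponent denotes iteration. Every primitive recursive function is eventually dominated by some $g_k$. The inverses $\lambda_k(t)=\min\{x:g_k(x)\ge t\}$ have orders $t,\log t,\log^*t,\dots$ for $k=1,2,3,\dots$.

A bound is *Ackermannian* if it is the Ackermann function of a primitive recursive function of the input. ACK is the corresponding time complexity class, with primitive recursive reductions (Schmitz, 2016).

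**Fact 1** (Figueira et al., 2011; Schmitz, 2016). Let $v_0,v_1,\dots\in\mathbb N^k$ satisfy $\|v_i\|_\infty\le m^{i+1}$, and suppose there are no $i<j$ with $v_i\le v_j$. Then the sequence has at most $\Lambda_k(m)$ terms. Here $\Lambda_k$ is primitive recursive for each $k$, and $\Lambda_k(m)$ has Ackermannian size and computation time in $(k,m)$.

A *reset machine* has finitely many locations and counters over $\mathbb N$. Each location increments a counter, resets one to zero, decrements one (blocking at zero), or chooses between two successors.

**Fact 2.** (i) Deciding whether a reset machine has an infinite run from zero counters is ACK-hard (Schnoebelen, 2010). (ii) It is undecidable whether, for some $m$, it has an infinite run from the counter values $(m,0,\dots,0)$ (Mayr, 2003).

These results are usually stated for lossy counter machines. Replacing zero tests by resets and omitting losses preserves the existence of infinite runs, because larger counters never disable an instruction.

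**Fact 3** (Piterman, 2007; Zielonka, 1998). A nondeterministic Büchi automaton with $m$ states can be converted into a deterministic parity automaton with $(2m)^{O(m)}$ states and $O(m)$ priorities. Parity games of size $n$ with $p$ priorities are positionally determined and solvable in time $n^{O(p)}$.

## 3. Notion of Price

### 3.1 Motivating Example

*System Model:* Each day an investor receives a report, after which the market opens and closes:
$$0\xrightarrow{\ \mathsf{good},\ \mathsf{bad}\ }1\xrightarrow{\ \mathsf{open}\ }2\xrightarrow{\ \mathsf{close}\ }0 .$$

*User Model:* She sees every event and can trade when she knows that the state is $2$. Thus $T_{\rm spec}=\{(0,0),(1,1)\}$.

*Intruder Model:* Her rival sees only $\mathsf{open}$ and $\mathsf{close}$.

*Analysis:* Every opening is revealing. Now let the investor pass on the day of her first bad report and trade on all other days. Even a rival who knows this rule can never exclude that today is that day. A single pass therefore protects infinitely many trades. If the rival also saw the reports, she would have to pass every day.

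### 3.2 Policies and Their Cost

**Definition 1 (Price).** A *policy* is a set $F\subseteq K$. The user passes at the histories in $F$ and acts at those in $K\setminus F$. The policy *covers* $\alpha$ if $R(\alpha)\not\subseteq K\setminus F$. Its *cost* is the supremum, over all histories $\beta$, of the number of prefixes of $\beta$ in $F$.

The *price* $\pi\in\mathbb N\cup\{\infty\}$ is the least cost of a policy covering all observations. The number $\pi_t$ is the least cost of a policy covering all observations of length at most $t$.

Covering all observations is exactly high-order opacity with "knows" replaced by "acts". Non-revealing observations are always covered. A revealing $\alpha$ is covered iff $F$ meets $R(\alpha)$.

**Remark 1.** Like opacity itself, covering excludes certainty and says nothing about likelihood. A private key with finitely many values can be modeled by an initial event in $\Sigma_o\setminus\Sigma_a$.

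### 3.3 Arbitrary Sensors

**Theorem 1.** *From a deterministic two-counter machine one can compute a system with $\pi=\infty$ if the machine halts and $\pi\le1$ otherwise. Hence, for arbitrary $\Sigma_o$ and $\Sigma_a$, both $\pi<\infty$ and $\pi\le B$ (for any fixed $B\ge1$) are undecidable.*

**Proof.** Write configurations as words $\ell0^i1^j$. Let $C_{\rm in}$ be the initial configuration and $C^+$ the successor of $C$, with $C^+=C$ when $C$ is halting. Let $W$ be the regular set of words $w=C_1\#\cdots C_m\#$ with $m\ge1$ and $C_m$ halting. As in the usual reductions to Post's correspondence problem, put
$$\varphi(w)=C_{\rm in}\#C_1^+\#\cdots C_{m-1}^+\# \qquad(w\in W).$$
If the machine halts, its computation is a fixed point of $\varphi$. Conversely, each application of $\varphi$ makes one more initial configuration agree with the true computation. So any periodic point of $\varphi$ is a halting computation.

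Take a trim finite transducer with one initial state for the relation $\{(w,w),(w,\varphi(w)):w\in W\}$, in which each transition reads or writes at most one letter in total. We turn it into a plant as follows.

- Each transition becomes a fresh event seen by nobody, followed by its letter, if any.
- Input letters are seen only by the intruder. Output letters, taken from a disjoint copy of the alphabet, are seen only by the user.
- From each final state, an event $\lhd$ leads to a new state $x^*$. The only event at $x^*$ is $\rhd$, which returns to the initial state. Both agents see $\lhd$ and $\rhd$.

Let $T_{\rm spec}=\{(x,x):x\ne x^*\}$. The user then knows exactly at the histories ending in $\lhd$. The revealing observations are the words $\alpha=w_1\lhd\rhd\cdots\rhd w_m\lhd$ with $w_i\in W$, and
$$R(\alpha)=\{u_1\lhd\rhd\cdots\rhd u_m\lhd\ :\ u_i\in\{w_i,\varphi(w_i)\}\}.$$

If the machine halts, let every $w_i$ be the same fixed point. The sets $R(\alpha)$ for $m=1,2,\dots$ are singletons whose elements extend one another. All these elements must lie in $F$, so $\pi=\infty$.

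Otherwise, consider the graph with an edge from each $w\in W$ to $\varphi(w)$. It has out-degree at most one and no directed cycle, so its underlying undirected graph is a forest. Color it properly with $0$ and $1$. Let $F$ consist of the histories $u_1\lhd\rhd\cdots\rhd u_m\lhd$ whose blocks have colors $0,\dots,0,1$. Each pair $\{w_i,\varphi(w_i)\}$ has both colors, so $F$ meets $R(\alpha)$ for every revealing $\alpha$. No member of $F$ is a proper prefix of another, so $\pi\le1$. ∎

## 4. Verification under Nested Observations

Throughout this section, $\Sigma_a\subseteq\Sigma_o$ and $U=\Sigma_o\setminus\Sigma_a$. Let $H=(Q,\Sigma_o,f,q_0)$ be the user's standard observer. It generates the histories, and $f(\beta):=f(q_0,\beta)=\hat X_o(\beta)$. Put $d=|Q|$. Then $d\le2^{|X|}$, and $d\le|X|$ if $\Sigma_o=\Sigma$.

### 4.1 Credit-Game Approach

Now $R(\alpha)$ is the set of histories whose projection is $\alpha$, so these sets are pairwise disjoint. An *entry* of $\alpha$ is a member of $R(\alpha)$ that is empty or ends in an event of $\Sigma_a$. Every member of $R(\alpha)$ is uniquely of the form $\beta u$, with $\beta$ an entry and $u\in U^*$.

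Let $S\subseteq Q$ be the set of states reached by the entries of $\alpha$. Whether $\alpha$ is revealing depends only on $S$, so we also call $S$ revealing in that case. For $\sigma\in\Sigma_a$, a *link* is a triple $(p,w,q)$ with $p\in S$, $w\in U^*$ and $f(p,w\sigma)=q$. We call $p$ its source and $q$ its target.

**Definition 2 (Credit Game).** Positions are pairs $(S,v)$ with $v:S\to\mathbb N\cup\{\infty\}$. With budget $B$, the game starts at $S=\{q_0\}$, $v(q_0)=B$. Rounds are numbered from $0$ and have two steps.

1. If $S$ is revealing, the user *pays*: she chooses $p^*\in S$ and $u\in U^*$ with $v(p^*)\ge1$ and $f(p^*,u)$ defined. She loses if she cannot.
2. The environment chooses $\sigma\in\Sigma_a$ having at least one link. If there is none, the play stops without a loss.

A link $(p,w,q)$ is *hit* if a payment was made, $p=p^*$, and $u$ is a prefix of $w$. The next set $S'$ consists of the targets of the links, and
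$$v'(q)=\sum_{e=(p,w,q)}\big(v(p)-[e\text{ is hit}]\big),\qquad \infty-1=\infty. \tag{1}$$

Intuitively, $v(q)$ is the total unused budget of the entries that reach $q$. The next lemma shows that it does not matter how this total is distributed among them.

**Lemma 1.** *We have $\pi\le B$ iff the user can avoid losing the credit game forever, and $\pi_t\le B$ iff she can avoid losing it in rounds $0,\dots,t$.*

**Proof.** It suffices to consider policies consisting of exactly one history $\beta_\alpha u_\alpha\in R(\alpha)$ for each revealing $\alpha$ to be covered, where $\beta_\alpha$ is an entry. For an entry $\beta$, let $b(\beta)$ be $B$ minus the number of proper prefixes of $\beta$ in the policy. The cost is at most $B$ iff $b(\beta_\alpha)\ge1$ for all these $\alpha$.

The entries of $\alpha\sigma$ are the histories $\beta w\sigma$, with $\beta$ an entry of $\alpha$ and $w\in U^*$. They satisfy
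$$b(\beta w\sigma)=b(\beta)-[\beta=\beta_\alpha\text{ and }u_\alpha\text{ is a prefix of }w],$$
where the bracket is zero if $\alpha$ is not revealing. Let $v_\alpha(q)$ be the sum of $b(\beta)$ over the entries of $\alpha$ with $f(\beta)=q$. As long as the chosen entries satisfy $b(\beta_\alpha)\ge1$, all terms are nonnegative. Summing the last identity then shows that $v_\alpha$ evolves by (1) under the payments $(f(\beta_\alpha),u_\alpha)$.

A policy of cost at most $B$ therefore gives legal payments. Conversely, given a strategy, define a policy by induction on $|\alpha|$. If the strategy pays $(p^*,u)$ after $\alpha$, then $v_\alpha(p^*)\ge1$. So some entry $\beta$ with $f(\beta)=p^*$ has $b(\beta)\ge1$, and we add $\beta u$ to the policy. ∎

The game is *monotone*: increasing $v$ keeps every payment legal and does not decrease $v'$.

To handle hidden cycles, we also track a set $I\subseteq S$. Initially $I=\emptyset$. A state belongs to $I'$ iff it is the target of infinitely many links or of a link with source in $I$. The *saturated game* is the credit game in which $v$ is raised to $\infty$ on $I$ after every round. By monotonicity, it is at least as favorable to the user.

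If a state is the target of only finitely many links, each of them has $|w|<d$, since otherwise $w$ could be pumped. There are then at most $C=d(|\Sigma|+1)^d$ such links. Hence, in both games, $v\le BC^i$ outside $I$ in round $i$.

If $G$ has no hidden cycle, then $H$ has no cycle labeled in $U$, as such a cycle would give arbitrarily long paths of $G$ avoiding $\Sigma_a$. In this case $I$ stays empty and the two games coincide.

**Lemma 2.** *Let $\Lambda=\Lambda_{5d}(B+C)$. If the user can avoid losing the saturated game in rounds $0,\dots,\Lambda$, then she can avoid losing it forever.*

**Proof.** Encode $(S,I,v)$ in $\mathbb N^{5d}$ by the values of $v$ on $S\setminus I$ (zero elsewhere) and the characteristic vectors of $S$, $I$ and their complements. By Fact 1, every play reaching round $\Lambda$ has rounds $i<j\le\Lambda$ with the same $S$ and $I$ and with $v_i\le v_j$.

Cut each branch of the strategy tree at the first such $j$, and redirect the move entering round $j$ to the node of round $i$. This gives a finite graph whose nodes carry positions and, where required, legal payments. Each move leads to a node whose vector is at most the one prescribed by the rules. If the user follows this graph, monotonicity keeps her true vector at least as large as that of the current node. So she never loses. ∎

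**Theorem 2.** *For nested observations without hidden cycles, deciding $\pi\le B$ is in ACK, with $B$ part of the input. If $\pi\le B$, some regular policy of cost at most $B$ covers all observations.*

**Proof.** Each position allows finitely many payments, since $|u|<d$. By Lemmas 1 and 2, it suffices to search the game tree to depth $\Lambda$. This takes Ackermannian time.

For the policy, take the graph from the proof of Lemma 2. Give a node with vector $v$ the *coins* $(q,1),\dots,(q,v(q))$ for each $q$. A payment $(p^*,u)$ spends the coin $(p^*,1)$. In a move, each coin at $p$ has one offspring along each link with source $p$, except that the spent coin has none along hit links. By (1), we can fix for each move an injection from the coins of the next node to the offspring at the same state.

The empty history holds the initial coins. An entry $\beta w\sigma$ holds the coins matched with offspring of coins of $\beta$ along the link $(f(\beta),w,f(\beta w\sigma))$. After each observation, every coin then has exactly one holder. The user passes at $\beta u$ when the payment is $(p^*,u)$ and $\beta$ holds the spent coin. This covers every revealing observation.

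By induction, $\beta$ holds at most $b(\beta)$ coins, so the cost is at most $B$. A finite automaton can track the node, the state and coins of the last entry, and the fewer than $d$ events seen since that entry. So the policy is regular. ∎

### 4.2 Chain-Game Approach

To decide whether *some* budget suffices, we can discard the numbers. When two links meet, their credits add, and for a large budget this repairs any bounded loss. The only danger is a long sequence of links that no other link joins.

**Definition 3 (Chain Game).** Positions are the pairs $(S,I)$, which start and evolve as above. If $S$ is revealing, the user picks a state $r$ reachable from $S$ by a string in $U^*$. The environment then chooses $\sigma$ as before.

A link is *critical* if it is the only link into its target and its source is not in $I$. A critical link $(p,w,q)$ is *marked* if $r=f(p,w')$ for some prefix $w'$ of $w$. A *chain* is a sequence of critical links from consecutive rounds, each starting at the target of the previous one. The user wins unless some chain has infinitely many marked links.

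If $r=f(p^*,u)$, a critical link is marked iff it is hit by the payment $(p^*,u)$. Indeed, a hit critical link is clearly marked. Conversely, suppose $w=w'w''$ and $f(p,w')=r$. Then $(p^*,uw'',q)$ is a link. By uniqueness it equals $(p,w,q)$, which is therefore hit.

**Theorem 3.** *For nested observations, with or without hidden cycles, the following are equivalent:*

- *(a) $\pi<\infty$;*
- *(b) $\sup_t\pi_t<\infty$;*
- *(c) for some budget, the user can avoid losing the saturated game forever;*
- *(d) the user wins the chain game.*

*They can be decided in 2EXPTIME, and in EXPTIME if $\Sigma_o=\Sigma$. When they hold, $\pi\le(2d)^{O(d)}$.*

**Proof.** Clearly (a) implies (b). By Lemmas 1 and 2, (b) implies (c).

(c)⇒(d). The user picks $r=f(p^*,u)$ whenever her strategy pays $(p^*,u)$. A chain stays outside $I$, so the credit along it is finite and is never raised. By (1), each unmarked link preserves this credit and each marked link lowers it by one. Credits are nonnegative, so every chain has finitely many marked links.

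(d)⇒(a). A Büchi automaton with $O(d)$ states, reading the tuples $(S,I,r,\sigma)$, can guess a chain with infinitely many marked links. By Fact 3, the chain game is solvable within the stated time bounds. Moreover, a winning user has a strategy with $N=(2d)^{O(d)}$ memory states, each of which determines $(S,I)$.

Under this strategy, no chain has more than $M=Nd$ marked links. Otherwise two marked links of a chain would have the same source and occur in rounds with the same memory state. By repeating the intervening events forever, the environment would repeat that part of the chain and win.

Now play the credit game with $B=2M+2$. When the strategy picks $r$, the user pays any $(p^*,u)$ with $p^*\in S$ and $f(p^*,u)=r$. Let $h(q)\le M$ be the number of marked links on the longest chain arriving at $q$ in the current position, or $0$ if there is none. We claim that
$$v(q)=\infty\ \text{ for } q\in I,\qquad v(q)\ge B-h(q)\ \text{ for } q\in S\setminus I .$$
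This holds initially. Whenever it holds, $v\ge M+2$ on $S$. So the payment is legal and every term of (1) is at least $M+1$. For $q\in S'$ there are three cases.

- If $q\in I'$, the sum has an infinite term or infinitely many terms, so $v'(q)=\infty$.
- If $q\notin I'$ has exactly one incoming link, that link is critical. The credit falls by one exactly when $h$ rises by one.
- If $q\notin I'$ has at least two incoming links, then $v'(q)\ge2(M+1)=B$.

The claim is thus preserved, and $\pi\le B$ by Lemma 1. ∎

Theorems 2 and 3 together compute $\pi$ for nested observations without hidden cycles.

## 5. Lower Bounds and Growth of the Price

### 5.1 Programs

A *program* has finitely many registers, including a register $s$, and a finite graph of locations. One location is initial, some are *taxed*, and each has an outgoing edge. Every edge $e$ carries a nonnegative integer matrix $A_e$ that leaves $s$ unchanged. We write matrices as simultaneous assignments, and unmentioned registers keep their values.

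Initially $s=B$ and all other registers are zero. In each step, if the location is taxed, the user must subtract one from a positive register of her choice, or else she loses. The environment then chooses an outgoing edge, and its matrix is applied.

**Lemma 3.** *From a program one can construct a system with $\Sigma_o=\Sigma$ and no hidden cycle such that, for every $B$, the user can avoid losing its credit game through round $2i$ iff she can avoid losing the program through step $i$, counting from $0$. The same holds for avoiding a loss forever. The construction is polynomial for matrices written in unary.*

**Proof.** For every edge $e:\ell\to\ell'$ and all registers $z,z'$, use the transitions
$$(\ell,z)\xrightarrow{e}(e,z),\qquad (e,z)\xrightarrow{h_{z',j}}[e,z']\quad(1\le j\le A_e(z,z')),\qquad [e,z']\xrightarrow{\#}(\ell',z').$$
Here $A_e(z,z')$ is the coefficient of $z$ in the new value of $z'$. Add a sink, and an event $\bot$ leading to it from every state. Keep the part reachable from $(\ell_{\rm init},s)$. The intruder sees all events except the $h_{z',j}$. Let $T_{\rm spec}$ consist of the pairs $(x,x)$ for all states $x$ other than the $(\ell,z)$ with $\ell$ taxed.

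Here $H$ is $G$. After $\bot$ nothing is revealing, so the environment gains nothing from it. Without $\bot$, the set $S$ in an even round is a subset of some $\{\ell\}\times\{\text{registers}\}$ containing $(\ell,s)$. It is revealing iff $\ell$ is taxed, and every edge leaving $\ell$ can be played and followed by $\#$. Odd rounds are not revealing.

No event of $U$ is enabled at $(\ell,z)$, so a payment subtracts one from a single register. By (1), the events $e\#$ then apply $A_e$. ∎

### 5.2 Hardness of a Given Budget

The user may pay from any register, so a program cannot directly make her decrement a particular one. We solve this by offering her a *copy* of that register. If she pays elsewhere, the environment discards the copy and repeats the request.

**Theorem 4.** *Fix $B\ge1$. For nested observations without hidden cycles, deciding $\pi\le B$ is ACK-complete. For nested observations with hidden cycles allowed, it is undecidable. Both lower bounds hold with $\Sigma_o=\Sigma$.*

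**Proof.** Membership is Theorem 2. Given a reset machine, we build a program whose registers are its counters together with $s,y_0,y_1,\rho$. Every edge doubles $\rho$, unless stated otherwise.

The program begins with $B-1$ taxed locations in a row. These reduce $s$ to $1$ and lead to the initial location of the machine. Each machine location $\ell$ is untaxed and is translated as follows.

- *Increment or reset of $c$:* an edge $c:=c+s$ or $c:=0$ leads to the successor.
- *Decrement of $c$:* an edge $y_0:=c$ leads to a new taxed location $\hat\ell$. From there, a *commit* edge $c:=y_0$ leads to the successor.
- *Choice between $\ell_0$ and $\ell_1$:* an edge $y_0:=s,\ y_1:=s$ leads to a new taxed location $\hat\ell$. From there, for $i=0,1$, a commit edge $\rho:=2\rho+y_i$ leads to $\ell_i$.

Each $\hat\ell$ also has an *undo* edge back to $\ell$. All edges leaving $\hat\ell$ set $y_0$ and $y_1$ to zero. We claim that the user can avoid losing iff the machine has an infinite run.

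(⇐) She follows the run, paying from $y_0$ at a decrement and from $y_i$ when the run chooses $\ell_i$. An undo restores the previous configuration, and the intended commit advances the run. If the environment commits the other branch of a choice, then $\rho$ becomes $1$. From then on $\rho$ doubles before every payment, and she pays from it forever.

(⇒) Let the environment commit when she pays from some $y_i$, taking branch $i$ at a choice, and undo otherwise. Since $s\le1$, the register $\rho$ stays zero.

By induction, the completed instructions form a run of the machine whose counters dominate those of the program. In particular, a decrement is committed only when its counter was positive. Each undo lowers the sum of $s$ and the counters by one, so only finitely many undos occur in succession. An infinite play therefore yields an infinite run.

This proves the claim. ACK-hardness follows from Lemmas 1 and 3 and Fact 2(i).

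For undecidability, insert an untaxed location $\ell_*$ just before the machine is first entered. An edge $y_0:=s$ leads from it to a taxed location $\hat\ell_*$. This location has an undo edge to $\ell_*$ and a commit edge $c_1:=y_0$ into the machine, and both clear $y_0$. In the plant of Lemma 3, add a self-loop at $(\hat\ell_*,y_0)$ with a new event $h\in\Sigma_o\setminus\Sigma_a$.

On arrival at $\hat\ell_*$ we have $s=y_0=1$. If the user pays from $s$, an undo leaves her without credit, and she loses at the next visit. Her other payments are $((\hat\ell_*,y_0),h^m)$ for $m\in\mathbb N$. The links from this state are labeled $h^i$ with $i\ge0$, and those with $i\ge m$ are hit. By (1), register $y_0$ passes on credit exactly $m$.

An undo then restores the previous situation, while a commit starts the simulation with $s=1$ and $c_1=m$. The claim and its proof apply to these initial values as well. So $\pi\le B$ iff the machine has an infinite run from $(m,0,\dots,0)$ for some $m$. Fact 2(ii) completes the proof. ∎

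**Remark 2.** Even for $B=1$, the automata of Theorem 2 admit no primitive recursive size bound. A regular policy can be checked in elementary time, so such a bound would make an ACK-hard problem primitive recursive.

### 5.3 Growth Rates

**Theorem 5.** *(i) For every $k\ge1$, there are systems with $\pi_t=\Theta(t^{1/k})$ and systems with $\pi_t=\Theta(\lambda_k(t))$. They have $\Sigma_o=\Sigma$ and no hidden cycle.*

*(ii) If observations are nested and $\pi=\infty$, then $\pi_t\ge\lambda_k(t)$ for some $k$ and all large $t$.*

**Proof.** (i) Use registers $s,x_1,\dots,x_k,y_1,\dots,y_k$, and let $z$ denote either $s$ or $x_1$. From the untaxed initial location, an edge sets every $x_j:=s$ and enters an untaxed location $\ell$. From $\ell$, an edge sets every $y_j:=x_j$ and enters a taxed location.

The edges back to $\ell$ all clear the $y_j$. They are an undo edge and, for each $j$, a commit edge
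$$x_j:=y_j,\qquad x_{j-1}:=x_{j-1}+z\quad(\text{the latter only if }j\ge2).$$
Let $n(B)$ be the number of payments the user can guarantee to make. Payments occur in rounds $4,8,\dots$ of the credit game, so
$$\pi_t=\min\{B:n(B)\ge\lfloor t/4\rfloor\}. \tag{2}$$

Consider two kinds of steps on nonnegative vectors $(s,x)$, starting from $(B,\dots,B)$. A *$j$-move* lowers $x_j$ by one and, if $j\ge2$, adds $z$ to $x_{j-1}$. A *drop* lowers one coordinate by one.

The environment can commit $j$ when the user pays from $y_j$, and undo otherwise. So $n(B)$ is at most the maximal length of a sequence of moves and drops.

Conversely, $n(B)$ is at least the length of any sequence of moves. The user pays from $y_j$ when the next planned move is a $j$-move, and advances her plan only when $j$ is committed. Any other reply decreases no coordinate of $(s,x)$, so her vector always dominates the planned one.

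*Case $z=s$.* Every move or drop lowers
$$s+\sum_j x_j(1+B+\dots+B^{j-1})$$
by at least one. While $s=B$, a move lowers it by exactly one, and moves are available until $x=0$. Thus $n(B)=\Theta(B^k)$, and (2) gives $\pi_t=\Theta(t^{1/k})$. For $k=1$ this also realizes $\lambda_1$.

*Case $z=x_1$, $k\ge2$.* The moves follow the usual counter evaluation of fast-growing functions (compare Schnoebelen, 2010). Put
$$\Phi(x)=g_{k-1}^{x_k}\circ\cdots\circ g_1^{x_2}(x_1).$$
The $j$-move for the least $j\ge2$ with $x_j>0$ preserves $\Phi$, by the definition of $g_{j-1}$. It also decreases $(x_k,\dots,x_2)$ lexicographically. Repeating such moves ends with $x_1=\Phi(B,\dots,B)\ge g_k(B)$, after which that many $1$-moves are possible. So $n(B)\ge g_k(B)$.

For the upper bound, let the *weight* be the sum of all coordinates plus the number of steps made. Drops and $1$-moves preserve it, and other moves at most double it. Suppose a sequence of drops and moves of index at most $j$ takes the weight from $W\ge1$ to $W'$. We claim that
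$$4W'\le g_j(2W).$$
For $j=1$ this is an equality. For $j+1$, the coordinate $x_{j+1}$ never increases. So there are at most $W$ moves of index $j+1$, and they cut the sequence into at most $W+1$ pieces. If consecutive pieces start with weights $V$ and $V'$, the induction hypothesis gives $2V'\le g_j(2V)$. Applying the hypothesis also to the last piece, we obtain
$$4W'\le g_j^{W+1}(2W)\le g_{j+1}(2W).$$

Hence $g_k(B)\le n(B)\le g_k(2(k+1)B)$. Since $g_k(x+1)\ge2g_k(x)$ for $k\ge2$, equation (2) gives $\pi_t=\Theta(\lambda_k(t))$.

(ii) By Theorem 3, $\pi_t\to\infty$ and no budget lets the user avoid losing the saturated game forever. With budget $\pi_t$ she avoids losing it through round $t$. So Lemma 2 gives $t<\Lambda_{5d}(\pi_t+C)$. For the fixed system, the right side is a primitive recursive function of $\pi_t$. It is therefore at most $g_k(\pi_t)$ for some $k$ and all large $t$. ∎

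## 6. Conclusion

We measured the failure of high-order opacity by the number of opportunities a user must give up to keep her actions deniable. For nested observations, the finiteness of this price has elementary complexity. Deciding whether the price is at most one is Ackermann-complete without hidden cycles and undecidable with them. For arbitrary sensors, both questions are undecidable.

Two questions remain open. We have no lower bound matching the algorithm of Theorem 3. Also, Theorem 5 gives a range of growth rates and a gap below them, but it does not determine all possible rates.
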